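# The Exact Robustness Cost of Rerandomization

Claude

*Autonomous unpublished manuscript*

*Banerjee, Chassang, Montero and Snowberg (2020) show that running the best of $K$ random assignments of $N$ participants loses at most $2\sqrt{\ln K/N}$ relative to the first-best policy. We show that the true worst-case cost is of order $1/\sqrt N+\min\{1,\ln K/N\}$, and determine it up to $o(1/\sqrt N)$, uniformly in $K$. Rerandomization is asymptotically free for every balance criterion if and only if $\ln K=o(\sqrt N)$. The upper bound comes from a finite-sample entropy inequality that holds for every experimental design. It uses a policy rule that depends on the balance criterion. For rules that do not, the square-root rate cannot be improved, and we find its exact constant.*

## A. Robustness as Minimax Loss

In this section, we describe the decision problem of Banerjee et al. (2020), henceforth BCMS, and what is known about it.

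There is an even number $N$ of participants. Under treatment $\tau\in\{0,1\}$, participant $i$ has a binary outcome with mean $p_i^\tau$. The state is $p=(p_i^\tau)\in[0,1]^{2N}$. An experiment $\mathcal E$ is a distribution over assignments $e=(\tau_i)\in\{0,1\}^N$. Given $e$, the observed outcomes $y_i$ are independent with means $p_i^{\tau_i}$.

Policy $a\in\{0,1\}$ pays $\frac1N\sum_ip_i^a$, and a policy rule chooses $a=1$ with probability $\alpha(e,y)$. Let $\Delta_i\equiv p_i^1-p_i^0$, $\theta\equiv\sum_i\Delta_i$, $\Delta\equiv\theta/N$, and $x_\pm\equiv\max\{\pm x,0\}$. The loss from first-best and its minimax value are

$$L(\mathcal E,\alpha,p)\equiv\Delta_+-\Delta\,\mathbb E_{p,\mathcal E}[\alpha(e,y)],\qquad R(\mathcal E)\equiv\min_\alpha\max_pL(\mathcal E,\alpha,p).$$

For any set of priors, the best maxmin payoff under $\mathcal E$ is within $R(\mathcal E)$ of its first-best value.[^1]

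The standard RCT, $\mathcal E_{\rm RCT}$, is uniform over assignments that treat $N/2$ participants. A *$K$-rerandomized experiment* $\mathcal E_K$ makes $K$ independent draws from $\mathcal E_{\rm RCT}$ and runs one of them. The draw is selected by any procedure, possibly random, such as maximizing a balance criterion $B(e)$. We study

$$R_N(K)\equiv\sup_{\mathcal E_K}R(\mathcal E_K).$$

Let $\alpha_{\rm RCT}$ be the empirical success rule, which picks $a=1$ when the treatment group has the higher mean outcome. Using this rule, BCMS prove in their Proposition 4 that for $K\ge2$,

$$R_N(K)\le2\sqrt{\frac{\ln K}{N}}.\tag{1}$$

Their Proposition 3 gives a non-vanishing loss for $K\ge2^N$.

*Earlier work.*—To our knowledge, (1) is the best available guarantee for arbitrary balance criteria. The literature following Morgan and Rubin (2012) mostly derives limit distributions under specific criteria. In particular, Wang and Li (2022, 2023) treat increasingly stringent Mahalanobis rerandomization. Kallus (2018) and Harshaw et al. (2024) study balance and robustness for a fixed linear estimator. Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) allow all estimators, and find the best design under squared error. We allow all policy rules, use the regret criterion of Manski (2004), and ask how bad a design rerandomization can produce.

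[^1]: As in the proofs of Propositions 2 and 4 of BCMS, policies are evaluated at the participants' covariates. We take these covariates to be distinct. Our upper bounds remain valid on any smaller state space. Our lower bounds concern the full one.

## B. The Cost of Rerandomization

In this section, we bound the loss of any experiment by its entropy, and then determine $R_N(K)$.

### B.1. A Finite-Sample Bound

Let $\mathsf H$ denote Shannon entropy in bits. The *entropy deficit* of an experiment is $D(\mathcal E)\equiv N-\mathsf H(\mathcal E)$.

**PROPOSITION 1:** *For every $N$ and every experiment $\mathcal E$,*

$$R(\mathcal E)\le\frac1{4\sqrt N}+\frac{D(\mathcal E)}{4N}.$$

*In particular, for every $K\ge1$,*

$$R_N(K)\le\frac1{4\sqrt N}+\frac{\min\{N,\log_2(K\sqrt{2N})\}}{4N}.\tag{2}$$

Bound (2) is less than half of (1) for every $N$ and every $K\ge2$, since it is at most $\frac34\sqrt{\log_2K/N}$. At $N=K=100$, the guarantee improves from 0.43 to 0.052. At $N=10^4$ and $K=10^9$, it improves from 0.091 to 0.0035. If assignments are drawn uniformly from an acceptable set of probability $p_\dagger$ under $\mathcal E_{\rm RCT}$, the same bound holds with $K=1/p_\dagger$.

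*The policy rule.*—We analyze the experiment as if treatments had been assigned one at a time. Let

$$\pi_i^a\equiv\operatorname{Prob}_{\mathcal E}(\tau_i=a\mid\tau_1,\dots,\tau_{i-1}).$$

Given a cap $M\ge4$, define $s_i\equiv2\tau_i-1$ and

$$w_i\equiv\min\{1/\pi_i^{\tau_i},M\},\qquad X_i\equiv s_iw_i\left(y_i-\tfrac12\right),\qquad T\equiv\sum_iX_i,$$

$$\beta_i^a\equiv\tfrac12(1-M\pi_i^a)_+,\qquad\beta_i\equiv\beta_i^0+\beta_i^1,\qquad\beta\equiv\sum_i\beta_i.$$

Statistic $T$ estimates $\theta$, and $\beta$ is an observable bound on the bias caused by the cap. Let $\psi(x)$ be $(1+x)/2$ truncated to $[0,1]$. The guarantee in Proposition 1 is delivered by

$$\alpha(e,y)=\psi\left(\frac{T}{\beta+\sqrt N}\right),\qquad M=4\sqrt N.\tag{3}$$

Sequential versions of the weights of Horvitz and Thompson (1952) are standard in adaptive experiments (Hadad et al., 2021). Piecewise linear rules are familiar from treatment choice under partial identification (Manski, 2007; Montiel Olea, Qiu and Stoye, 2023). That most bits of a high-entropy string are unpredictable from earlier bits is a standard idea in randomness extraction (Nisan and Zuckerman, 1996). The next inequality connects these ideas by charging both bias and excess variance to lost entropy.

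For $q\in[0,\frac12]$, let $\mathsf H_2(q)$ be binary entropy, and set

$$g(q)\equiv1-\mathsf H_2(q),\qquad v(q)\equiv\frac14\left[q\min\{1/q,M\}^2+\frac1{1-q}\right].$$

Pinsker's inequality reads $(1-2q)^2\le2\ln2\cdot g(q)$.

**LEMMA 1:** *For $M\ge4$ and $q\in[0,\frac12]$,*

$$(1-Mq)_++\frac2M\big(v(q)-1\big)\le g(q).$$

**Proof of Lemma 1:** If $q\ge1/M$, then $Mq(1-q)\ge3/4$. The left-hand side equals $(1-2q)^2/(2Mq(1-q))\le\frac23(1-2q)^2$, which is at most $g(q)$ by Pinsker's inequality.

If $q<1/M$, let $x\equiv M/2\ge2$. As $4(1-q)\ge3$, the left-hand side is at most $1-xq-\frac2{3x}$. Concavity of the logarithm gives $\mathsf H_2(q)-xq\le\log_2(1+2^{-x})$. It therefore suffices that $x\log_2(1+2^{-x})\le2/3$. This holds at $x=2$ because $(5/4)^3<2$. It holds for $x>2$ because the derivative of $x\ln(1+2^{-x})$ is at most $2^{-x}(1-\frac45x\ln2)<0$. ■

### B.2. The Exact Cost

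The sharp result is expressed through a Gaussian decision problem. Nature picks an effect $d\in\mathbb R$, a bias $u\in[-\kappa,\kappa]$, and a noise level $\sigma\in(0,1]$. The decision-maker observes $d+u+\sigma G$, with $G\sim\mathcal N(0,1)$, and uses a measurable rule $f:\mathbb R\to[0,1]$. Define

$$\ell(f;d,u,\sigma)\equiv d_+-d\,\mathbb E[f(d+u+\sigma G)],\qquad\rho(\kappa)\equiv\inf_f\sup_{d,u,\sigma}\ell(f;d,u,\sigma).$$

Stoye (2012) solves this problem when $\sigma$ is known. Here $\sigma$ must be unknown, because it depends on the unidentified dispersion of individual effects. With $\Phi$ the standard normal c.d.f., let $\underline\rho(\kappa)\equiv\max_{t\ge0}(\kappa+t)\Phi(-t)$. This function is strictly increasing and at least $\kappa/2$. Its value $\underline\rho(0)\approx0.170$ is the usual Gaussian regret constant (see Hirano and Porter, 2009).

We repeatedly use the following inequality. For $h>0$ and real $d$ and $U$,

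$$d_+-d\,\psi\left(\frac{d+U}h\right)\le\frac{\big(h-\operatorname{sgn}(d)\,U\big)_+^2}{8h}.\tag{4}$$

For $d>0$, it holds because the left-hand side is at most $d(h-U-d)_+/(2h)$. The case $d<0$ follows from $\psi(-x)=1-\psi(x)$.

**LEMMA 2:** *The function $\rho$ is nondecreasing and 1-Lipschitz, and*

$$\underline\rho(\kappa)\le\rho(\kappa)\le\frac{\kappa+\sqrt{1+\kappa^2}}4.$$

*For $\kappa\le1/5$, $\rho(\kappa)=\underline\rho(\kappa)$.*

**Proof of Lemma 2:** Monotonicity is immediate. Moving an amount $\epsilon$ from $u$ to $d$ leaves the observation unchanged and changes $\ell$ by at most $|\epsilon|$. This gives the Lipschitz property.

The uniform prior on the two states $(d,u)=\pm(\kappa+t,-\kappa)$, with $\sigma=1$, has Bayes loss $(\kappa+t)\Phi(-t)$. By (4), the rule $\psi(\cdot/h)$ loses at most $((h+\kappa)^2+1)/(8h)$, and $h=\sqrt{1+\kappa^2}$ gives the upper bound.

Finally, the rule $\mathbf 1_{x>0}$ loses at most $\max\{\kappa,\underline\rho(\kappa)\}$. As $\Phi(-0.6)>1/4$, we have $\underline\rho(\kappa)\ge(\kappa+0.6)/4\ge\kappa$ for $\kappa\le1/5$. ■

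Our main result is the following.

**PROPOSITION 2:** *As $N\to\infty$,*

*(i)* $\displaystyle\sup_{K\ge1}\left|\sqrt N\,R_N(K)-\rho\left(\frac{\min\{N,\log_2K\}}{2\sqrt N}\right)\right|\to0;$

*(ii) $\sqrt N\inf_{\mathcal E}R(\mathcal E)\to\rho(0)$, where the infimum is over all experiments.*

Together with Lemma 2, this yields a threshold for $K$ and the price of exceeding it.

**COROLLARY 1:** *Let $K$ depend on $N$.*

*(i) $R_N(K)/\inf_{\mathcal E}R(\mathcal E)\to1$ if and only if $\ln K=o(\sqrt N)$.*

*(ii) If $\ln K/\sqrt N\to\infty$, then $R_N(K)=\dfrac{\min\{N,\log_2K\}}{4N}+o(1/\sqrt N)$.*

Below the threshold, every rerandomized experiment is asymptotically as robust as the most robust experiment.

## C. The Role of the Policy Rule

In this section, we show that the rule must depend on the design, and that this need not sacrifice subjective performance.

*Undisclosed balance criteria.*—Rule (3) uses the probabilities $\pi_i^a$. These are determined by the protocol, although they may be costly to compute. A decision-maker who knows $K$ but not the selection procedure cannot improve on the order of (1).

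**PROPOSITION 3:** *If $K\to\infty$ and $\ln K=o(N)$, then*

$$\inf_\alpha\sup_{\mathcal E_K,\,p}L(\mathcal E_K,\alpha,p)\sim\sqrt{\frac{\ln K}{2N}},\qquad\sup_{\mathcal E_K,\,p}L(\mathcal E_K,\alpha_{\rm RCT},p)\sim\sqrt{\frac{2\ln K}N}.$$

*Subjective performance.*—Experimenters seek balance because it improves the performance of a preferred rule $\alpha_0$, such as a Bayes rule or $\alpha_{\rm RCT}$. In the spirit of Hodges and Lehmann (1952), one can keep that performance, up to a small error in each state, and still obtain the rate of Proposition 1.

**PROPOSITION 4:** *For every experiment $\mathcal E$, rule $\alpha_0$ and $\epsilon\in(0,1)$, there is a rule $\alpha$ such that for all $p$,*

$$L(\mathcal E,\alpha,p)\le\min\left\{L(\mathcal E,\alpha_0,p)+\frac{2\epsilon}{\sqrt N},\ \ \frac{1+\sqrt{8\ln(1/\epsilon)}}{\sqrt N}+\frac{2\ln2\cdot D(\mathcal E)}N\right\}.$$

## D. Proofs

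We use two standard facts about martingale differences.

- *Azuma–Hoeffding inequality* (Hoeffding, 1963). If the $i$th difference lies in a predictable interval of fixed length $l_i$, their sum exceeds $x\ge0$ with probability at most $\exp(-2x^2/\sum_il_i^2)$.
- *Central limit theorem* (Hall and Heyde, 1980, Corollary 3.1 and the subsequent remarks). Suppose the differences in an array are bounded by constants tending to zero, and their conditional variances have sums converging in probability to a constant $\sigma^2$. Then the row sums converge in law to $\mathcal N(0,\sigma^2)$.

Write $D\equiv D(\mathcal E)$, $q_i\equiv\min\{\pi_i^0,\pi_i^1\}$ and $z_i\equiv s_i(2y_i-1)$. Let $\mathcal F_i$ be generated by $(\tau_j,y_j)_{j\le i}$, and let $\mathbb E_i$ be expectation given $\mathcal F_i$.

Given $e$, the law of past outcomes depends only on past assignments. Hence $\operatorname{Prob}(\tau_i=a\mid\mathcal F_{i-1})=\pi_i^a$, and

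$$\mathbb E_{i-1}[X_i]=(1-2\beta_i^1)\left(p_i^1-\tfrac12\right)-(1-2\beta_i^0)\left(p_i^0-\tfrac12\right),\qquad\mathbb E_{i-1}[X_i^2]=v(q_i).$$

Let $Z\equiv\sum_i(X_i-\mathbb E_{i-1}[X_i])$, which has mean zero. Then

$$T=\theta+b+Z,\qquad b\equiv\sum_i\left[\beta_i^0(2p_i^0-1)-\beta_i^1(2p_i^1-1)\right],\qquad|b|\le\beta.\tag{5}$$

The chain rule for entropy gives $\mathbb E\sum_ig(q_i)=D$. Since $2\beta_i=(1-Mq_i)_+$ and $\mathbb E[Z^2]\le\mathbb E\sum_iv(q_i)$, Lemma 1 implies

$$2\,\mathbb E[\beta]+\frac2M\left(\mathbb E[Z^2]-N\right)\le D.\tag{6}$$

A union bound gives $\mathcal E_K(e)\le K\mathcal E_{\rm RCT}(e)$. As $\binom N{N/2}\ge2^N/\sqrt{2N}$, it follows that

$$\mathcal E_K(e)\le2^{\overline D-N}\ \text{ for all }e,\qquad D(\mathcal E_K)\le\overline D\equiv\min\{N,\log_2(K\sqrt{2N})\}.\tag{7}$$

**Proof of Proposition 1:** Use rule (3), and let $Z'\equiv\operatorname{sgn}(\theta)Z$. By (4), (5) and the Cauchy–Schwarz inequality,

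$$\theta_+-\theta\alpha(e,y)\le\frac{(2\beta+\sqrt N-Z')^2}{8(\beta+\sqrt N)}\le\frac\beta2+\frac{(\sqrt N-Z')^2}{8\sqrt N}.$$

Taking expectations and applying (6) with $M=4\sqrt N$,

$$NL\le\frac{\sqrt N}4+\frac14\left(2\,\mathbb E[\beta]+\frac{\mathbb E[Z^2]-N}{2\sqrt N}\right)\le\frac{\sqrt N+D}4.$$

Bound (2) follows from (7). ■

**Proof of Proposition 2:** Let $\kappa_N\equiv\min\{N,\log_2K\}/(2\sqrt N)$. For point (i), it suffices to treat sequences $(N,K)$ along which $\kappa_N\to\kappa\in[0,\infty]$. Steps 1 to 4 prove the upper bound for an arbitrary sequence of $K$-rerandomized experiments, using the cap $M=4N^{1/3}$. Step 5 proves the lower bound and point (ii).

*Step 1: a tail bound on the bias.* We have

$$\mathbb E_{i-1}\left[2^{2\beta_i/3}(2\pi_i^{\tau_i})^{-1/3}\right]=2^{(2\beta_i-1)/3}\left(q_i^{2/3}+(1-q_i)^{2/3}\right).$$

If $q_i\ge1/M$, this is at most 1 by concavity. Otherwise it is at most $\exp(q_i^{2/3}-\frac{\ln2}3Mq_i)\le\exp(3/M^2)$, since $\max_{q\ge0}(q^{2/3}-xq)=4/(27x^2)$.

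By (7), $\prod_i2\pi_i^{\tau_i}=2^N\mathcal E_K(e)\le2^{\overline D}$. Iterating conditional expectations therefore gives $\mathbb E[2^{2\beta/3}]\le2^{\overline D/3}\exp(3N/M^2)$. Let $h\equiv\overline D/2+N^{1/3}$, so that $h/\sqrt N=\kappa_N+o(1)$. By Markov's inequality,

$$\operatorname{Prob}(\beta>h)\le\exp(-N^{1/3}/4).\tag{8}$$

*Step 2: the case $\kappa=\infty$.* Use the rule $\psi(T/h)$. By (6), $\mathbb E[Z^2]\le N+Mh$. Applying (4) on the event $\beta\le h$, and (8) on its complement,

$$NL\le\frac{4h^2+\mathbb E[Z^2]}{8h}+o(1)\le\frac h2+\frac N{8h}+\frac M8+o(1).$$

Hence $\sqrt NL\le\kappa_N/2+o(1)\le\rho(\kappa_N)+o(1)$, uniformly in $p$.

*Step 3: separating bias from noise when $\kappa<\infty$.* The terms $b$ and $Z$ in (5) may be dependent, whereas the bias in the Gaussian problem is fixed. We remove the dependence with a regression adjustment built from the design. All estimates in this step are uniform in $p$. Note that $D=O(\sqrt N)$, and that (8) gives $\mathbb E[\beta^4]=O(N^2)$.

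Let $\phi\equiv(\lfloor N\beta_i^0\rfloor,\lfloor N\beta_i^1\rfloor)_{i\le N}$. It is a function of $e$ and, given $p$, it determines $b$ to within 1. Its $i$th entry is zero unless $q_i<1/4$. The number $F$ of nonzero entries thus satisfies $\mathbb E[F]\le D/g(1/4)$. Describing $\phi$ by $F$ and by the positions and values of these entries yields

$$\mathsf H(\phi)\le(1+3\,\mathbb E[F])\log_2(N+1)=O(\sqrt N\ln N).$$

Define

$$\nu_i\equiv\mathbb E[s_i\mid\tau_{<i}],\qquad\tilde\nu_i\equiv\mathbb E[s_i\mid\phi,\tau_{<i}],\qquad\xi_i\equiv s_i-\nu_i,\qquad\mu_i\equiv\tilde\nu_i-\nu_i.$$

Since $\nu_i=\mathbb E[\tilde\nu_i\mid\tau_{<i}]$, we have $\mathbb E[\mu_i^2]\le\mathbb E[\tilde\nu_i^2]$. Pinsker's inequality and the chain rule give

$$\sum_i\mathbb E[\tilde\nu_i^2]\le2\ln2\,\big(N-\mathsf H(e\mid\phi)\big)=2\ln2\,\big(D+\mathsf H(\phi)\big)=O(\sqrt N\ln N).\tag{9}$$

Let $I\equiv\{i:\mathbb E[\tilde\nu_i^2]\le N^{-1/4}\}$. By (9), only $o(N)$ indices lie outside $I$. Let $\Sigma_{ij}\equiv\mathbb E[\mu_i\mu_j]\mathbf 1_{i,j\in I}$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\Sigma$ with eigenvalues above $N^{-1/8}$. Its rows and columns outside $I$ vanish, and $N^{1/8}\Sigma-\Pi$ is positive semidefinite. Therefore

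$$\sum_j\Pi_{ij}^2=\Pi_{ii}\le N^{-1/8},\qquad\operatorname{tr}\Pi=O(N^{5/8}\ln N).\tag{10}$$

Let $Q$ be $\Pi$ with its diagonal set to zero, a device from debiased regression adjustment (see Lu, Yang and Wang, 2023). Define

$$\hat c_i\equiv s_iX_i,\qquad T^*\equiv T-\xi^\top Q\hat c.$$

Statistic $T^*$ depends only on the design and the data. To analyze it, let $c_i\equiv p_i^1+p_i^0-1$ and $\varepsilon_i\equiv2(y_i-p_i^{\tau_i})$, so that $z_i=\Delta_i+c_is_i+s_i\varepsilon_i$. Write $A\approx A'$ when $\mathbb E[(A-A')^2]=o(N)$. We make three approximations.

First, $X_i=z_iw_i/2$ and $\mathbb E_{i-1}[w_i]=2-2\beta_i$. By Lemma 1,

$$\mathbb E_{i-1}[(X_i-z_i)^2]=v(q_i)-1+2\beta_i\le Mg(q_i)/2.$$

As $MD=o(N)$, orthogonality of martingale differences gives

$$Z\approx\sum_i(z_i-\mathbb E_{i-1}[z_i])=c^\top\xi+\sum_is_i\varepsilon_i.$$

Second, write $\hat c=c+r+\eta$, with $\eta_i\equiv\hat c_i-\mathbb E_{i-1}[\hat c_i]$. The computation leading to (5) gives $|r_i|\le\beta_i$, and $\mathbb E_{i-1}[\eta_i^2]\le v(q_i)\le M$. Since $Q$ has zero diagonal,

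$$\xi^\top Q\eta=\sum_j\eta_j\sum_{i<j}Q_{ij}\xi_i+\sum_i\xi_i\sum_{j<i}Q_{ij}\eta_j.$$

Each term on the right is a sum of martingale differences, with second moment at most $M\operatorname{tr}\Pi=O(N^{23/24}\ln N)$. In addition, $|\xi^\top Qr|\le\beta\max_j|(Q\xi)_j|$. By (10), Azuma–Hoeffding and a union bound, this maximum has fourth moment $O(N^{-1/4}\ln^2N)$. Cauchy–Schwarz then gives $\xi^\top Qr\approx0$. Altogether, $\xi^\top Q\hat c\approx\xi^\top Qc$.

Third, let $c_I$ be $c$ with entries outside $I$ set to zero, and let $\gamma\equiv c_I-\Pi c_I$. This deterministic vector is supported on $I$, and satisfies $\Pi\gamma=0$ and $\|\gamma\|\le\|c\|\le\sqrt N$. By (10), $\max_i|\gamma_i|\le1+N^{7/16}$. The vector

$$c-Qc-\gamma=(c-c_I)+(\Pi_{ii}c_i)_{i\le N}$$

has squared norm $o(N)$, so $(c-Qc)^\top\xi\approx\gamma^\top\xi$. Moreover, $\mathbb E[(\gamma^\top\mu)^2]=\gamma^\top\Sigma\gamma\le N^{7/8}$, so $\gamma^\top\mu\approx0$.

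Combining the three approximations,

$$T^*\approx\theta+b+\sum_i\zeta_i,\qquad\zeta_i\equiv\gamma_i(s_i-\tilde\nu_i)+s_i\varepsilon_i.\tag{11}$$

Let $\mathcal G_i$ be generated by $\phi$ and $\mathcal F_i$. Given $e$ and past outcomes, $\varepsilon_i$ has mean zero and variance $1-(c_i+s_i\Delta_i)^2$. Also, $\mathbb E[s_i\mid\mathcal G_{i-1}]=\tilde\nu_i$. Hence the $\zeta_i$ are martingale differences for $(\mathcal G_i)$, bounded by $O(N^{7/16})$, with

$$\mathbb E[\zeta_i^2\mid\mathcal G_{i-1}]=\gamma_i^2(1-\tilde\nu_i^2)+1-c_i^2-\Delta_i^2-2c_i\Delta_i\tilde\nu_i.$$

By the definition of $I$ and (9), the terms involving $\tilde\nu_i$ sum to $o(N)$ in $L^1$. Therefore

$$\frac1N\sum_i\mathbb E[\zeta_i^2\mid\mathcal G_{i-1}]-\sigma_N^2\to0\ \text{ in }L^1,\qquad\sigma_N^2\equiv\frac{\|\gamma\|^2+\sum_i(1-c_i^2-\Delta_i^2)}N.\tag{12}$$

We have $\sigma_N^2\in[0,1]$, because $|c_i|+|\Delta_i|\le1$ and $\|\gamma\|\le\|c\|$.

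*Step 4: passing to the limit when $\kappa<\infty$.* Fix $\epsilon>0$ and a Gaussian rule $f$ with worst-case loss at most $\rho(\kappa)+\epsilon$. Set $f$ to 0 below $-x_0$ and to 1 above $x_0$, where $x_0>\kappa$. By Chebyshev's inequality, this adds at most $1/(4(x_0-\kappa))$ to the loss, which is below $\epsilon$ for large $x_0$. Next, average $f$ over uniform shifts in $[-\epsilon,\epsilon]$. As in Lemma 2, this adds at most $\epsilon$. The resulting $f$ is continuous, so its loss is at most $\rho(\kappa)+3\epsilon$ for $\sigma=0$ as well.

Use the rule $f(T^*/\sqrt N)$, and take any sequence of states. Passing to a subsequence, assume that $d_N\equiv\theta/\sqrt N\to d\in[-\infty,\infty]$ and $\sigma_N\to\sigma$. By (11), $\mathbb E[(T^*-\theta)^2]=O(N)$. If $|d|=\infty$, Chebyshev's inequality gives $\sqrt NL=O(1/|d_N|)\to0$.

Suppose $d$ is finite. By (8), $b/\sqrt N-u_N\to0$ in probability, for some function $u_N$ of $\phi$ with values in $[-\kappa,\kappa]$. Along a further subsequence, $u_N$ converges in law to some $u$.

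Let $x$ be a continuity point of the law of $u$ with $\operatorname{Prob}(u\le x)>0$. The event $\{u_N\le x\}$ belongs to $\mathcal G_0$, and its probability has a positive limit. Conditional on it, the $\zeta_i$ remain martingale differences and (12) still holds. By the central limit theorem, the conditional law of $\sum_i\zeta_i/\sqrt N$ tends to $\mathcal N(0,\sigma^2)$.

It follows from (11) that $T^*/\sqrt N$ converges in law to $d+u+\sigma G$, with $G$ independent of $u$. Hence $\sqrt NL\to\mathbb E[\ell(f;d,u,\sigma)]\le\rho(\kappa)+3\epsilon$. As $\epsilon$ is arbitrary and $\rho$ is continuous, the upper bound follows.

*Step 5: the lower bound.* Let $m$ be the largest even integer in $[0,N]$ with $K\ge N2^m$, or zero if there is none. Then $m/(2\sqrt N)=\kappa_N+o(1)$. Let $B(e)=1$ if the first $m$ assignments follow the pattern $(1,0,1,0,\dots)$, and $B(e)=0$ otherwise.

Since $\binom{2k}k4^{-k}$ decreases in $k$, each draw follows the pattern with probability at least $2^{-m}$. The experiment that maximizes $B$ therefore follows it with probability at least $1-\exp(-N)$. We condition on this event.

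For $i\le m$, let the success probability be $1/2$ in the arm prescribed by the pattern. The other arm can be used to set $\sum_{i\le m}\Delta_i$ anywhere in $[-m/2,m/2]$ without affecting the data.

If $\kappa=\infty$, take the two extreme values, and set $p_i^0=p_i^1=1/2$ for $i>m$. These states are indistinguishable and have $\Delta=\pm m/(2N)$. Hence $R_N(K)\ge(1-\exp(-N))\,m/(4N)$. This suffices, since $\rho(\kappa_N)-\kappa_N/2\to0$ by Lemma 2.

Now let $\kappa<\infty$. Gaussian rules form a convex, weak-\* compact subset of $L^\infty$, on which each $\ell(\cdot\,;d,u,\sigma)$ is affine and continuous. By the minimax theorem (Sion, 1958), $\rho(\kappa)$ is the supremum of Bayes losses over finitely supported priors. Fix such a prior, with weights $\lambda_j$ on states $(d_j,u_j,\sigma_j)$. Let $\varphi_j$ be the density of $\mathcal N(d_j+u_j,\sigma_j^2)$. The Bayes loss is

$$\int\min\Big\{\sum_j\lambda_j(d_j)_+\varphi_j(x),\ \sum_j\lambda_j(d_j)_-\varphi_j(x)\Big\}\,dx.\tag{13}$$

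We approximate this prior through the binomial reduction of Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026). For $i>m$, take $\Delta_i\in\{-1,0,1\}$ and $p_i^1=1-p_i^0=(1+\Delta_i)/2$. Given $j$, choose the counts of the three types and the effects of the first $m$ participants so that

$$\frac{\#\{i>m:\Delta_i=0\}}N\to\sigma_j^2,\qquad\frac{\sum_{i>m}\Delta_i}{\sqrt N}\to d_j+u_j,\qquad\frac{\sum_{i\le m}\Delta_i}{\sqrt N}\to-u_j.$$

The total effect $\theta_j$ then satisfies $\theta_j/\sqrt N\to d_j$. Permute the types of participants $i>m$ uniformly at random.

The vector $(z_i)_{i>m}$ is exchangeable. It is independent of $e$ and of the first $m$ outcomes, whose laws do not depend on $j$. Hence $S\equiv\sum_{i>m}z_i$ is sufficient for $j$. If $P_j$ is its law, $\sqrt N$ times the Bayes loss equals

$$\frac1{\sqrt N}\sum_{S\in2\mathbb Z}\min\Big\{\sum_j\lambda_j(\theta_j)_+P_j(S),\ \sum_j\lambda_j(\theta_j)_-P_j(S)\Big\}.$$

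Under $P_j$, $S$ is $\sum_{i>m}\Delta_i$ plus one independent fair sign for each $i>m$ with $\Delta_i=0$. The de Moivre–Laplace theorem gives $\frac{\sqrt N}2P_j(2\lfloor x\sqrt N/2\rfloor)\to\varphi_j(x)$ for every $x$. By Fatou's lemma, the lower limit of the last display is at least (13). This proves point (i).

With $m=0$, the same argument applies to every experiment, so $\liminf\sqrt N\inf_{\mathcal E}R(\mathcal E)\ge\rho(0)$. Point (i) with $K=1$ gives the matching upper bound, and hence point (ii). ■

**Proof of Proposition 3:** The difference in mean outcomes is $\hat\Delta=\frac1N\sum_iz_i$. Let $U\equiv\hat\Delta-\Delta$, and let $C$ denote absolute constants.

*Step 1: upper bounds.* For $|\lambda|\le1$, let $A_i^a\equiv\mathbb E[\exp(\lambda z_i)\mid\tau_i=a]$. Let $\tau_i'$ be independent Bernoulli variables with odds $A_i^1/A_i^0$. Under $\mathcal E_{\rm RCT}$,

$$\mathbb E\Big[\exp\Big(\lambda\sum_iz_i\Big)\Big]=\frac{2^N}{\binom N{N/2}}\operatorname{Prob}\Big(\sum_i\tau_i'=\frac N2\Big)\prod_i\frac{A_i^0+A_i^1}2.$$

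The log-odds lie in $[-2,2]$. The characteristic function of $\sum_i\tau_i'$ thus has modulus at most $\exp(-Nt^2/C)$ on $[-\pi,\pi]$. By Fourier inversion, the probability above is at most $C/\sqrt N$.

The $i$th factor in the product is the moment generating function of a sign with mean $\Delta_i$. By Hoeffding's lemma, it is at most $\exp(\lambda\Delta_i+\lambda^2/2)$. As $\mathcal E_K\le K\mathcal E_{\rm RCT}$, we obtain

$$\operatorname{Prob}_{p,\mathcal E_K}(|U|\ge t)\le CK\exp(-Nt^2/2),\qquad0\le t\le1.$$

Integrating, and using $|U|\le2$,

$$\mathbb E[U^2]\le h^2\equiv\frac{2\ln(CK)+2}N+3CK\exp(-N/2)\sim\frac{2\ln K}N.$$

Rule $\alpha_{\rm RCT}$ errs only if $|\Delta|\le|U|$, so it loses at most $h$. The rule $\psi(\hat\Delta/h)$ does not depend on the selection procedure. By (4), it loses at most $\mathbb E[(h+|U|)^2]/(8h)\le h/2$.

*Step 2: two states with overlapping data.* Fix $\epsilon\in(0,1)$. Let $n\equiv N/2$, $j\equiv\lfloor(1-\epsilon)\sqrt{N\ln K/2}\rfloor$ and $k\equiv n-j$. Note that $j=o(N)$ and $j^2/N\to\infty$.

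In both states, $k$ participants always succeed and $k$ always fail. The other $2j$ succeed exactly when treated in state $+$, and exactly when untreated in state $-$. Thus $\Delta=\pm2j/N$. Let $P_\pm(a_1,a_0)$ be the probability, under $\mathcal E_{\rm RCT}$, of $a_1$ successes in treatment and $a_0$ in control. Then

$$P_+(a_1,a_0)=\binom{2j}{a_1+a_0-k}\binom k{a_0}\binom k{n-a_1}\Big/\binom Nn,\qquad P_-(a_1,a_0)=P_+(a_0,a_1).$$

To bound the overlap $\omega\equiv\sum\min\{P_+,P_-\}$, keep only pairs with $|a_1+a_0-n|\le\sqrt j$ and $|a_0-n/2|\le\sqrt N$. In both $P_+$ and $P_-$, each coefficient $\binom k\cdot$ then has lower index within $j/2+2\sqrt N$ of $k/2$. By Stirling's formula, each is at least $2^kN^{-1/2}\exp(-(1+o(1))j^2/N)$.

For each $a_0$, the coefficients $\binom{2j}\cdot$ sum to at least $2^{2j-1}$, by Chebyshev's inequality. There are at least $\sqrt N$ values of $a_0$, and $\binom Nn\le2^N/\sqrt N$. Therefore

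$$\omega\ge\exp\left(-(2+o(1))j^2/N\right)=K^{-(1-\epsilon)^2+o(1)},$$

so that $K\omega\to\infty$.

*Step 3: lower bounds.* Let nature draw the sign of the state uniformly and permute participants uniformly. In state $\pm$, each assignment determines a pair $(a_1,a_0)$. Pair that state with the following selection procedure. Accept each draw independently with probability $\min\{P_+,P_-\}/P_\pm$, evaluated at its pair. Run the first accepted draw, or the first draw if none is accepted.

Some draw is accepted with probability $1-(1-\omega)^K\to1$. On this event, $(a_1,a_0)$ has the same law under both signs. Given that pair, $(e,y)$ is uniform, by the random permutation. Every rule thus has average loss at least $(1-o(1))j/N$.

For $\alpha_{\rm RCT}$, use state $+$ and the criterion $B=\mathbf 1_{a_1\le a_0}$. Since $\min\{P_+,P_-\}$ is symmetric in its arguments, each draw has $B=1$ with probability at least $\omega/2$. The rule therefore errs with probability tending to one, and loses $(1-o(1))2j/N$. Letting $\epsilon\to0$ gives both lower bounds. ■

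**Proof of Proposition 4:** Take $M=4$ and $t\equiv\sqrt{8N\ln(1/\epsilon)}$. Let $\alpha$ follow the sign of $T$ when $|T|>\beta+t$, and follow $\alpha_0$ otherwise. By symmetry, assume $\theta>0$.

By (5), $\alpha$ wrongly overrules $\alpha_0$ only if $Z<-\theta-t$. As $|X_i|\le2$, Azuma–Hoeffding bounds the added loss by

$$\frac\theta N\exp\left(-\frac{(\theta+t)^2}{8N}\right)\le\epsilon\,\frac\theta N\exp\left(-\frac{\theta^2}{8N}\right)\le\frac{2\epsilon}{\sqrt N}.$$

Any error by $\alpha$ requires $T\le\beta+t$, and hence $\theta\le2\beta+t+Z_-$. Thus $NL\le2\,\mathbb E[\beta]+t+\mathbb E[Z_-]$. We have $\mathbb E[Z_-]=\frac12\mathbb E|Z|\le\sqrt N$. Finally,

$$2\beta_i=(1-4q_i)_+\le(1-2q_i)^2\le2\ln2\cdot g(q_i),$$

so that $2\,\mathbb E[\beta]\le2\ln2\cdot D$. ■
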